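# Locally corrected Verlet dynamics: exact sampling with size-independent square-root acceleration for sparse convex potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular dynamics (MD) uses a time step set by the fastest frequency $\tilde\omega$ of a system and needs about $\tilde\omega/\bar\omega$ steps to move the slowest mode, of frequency $\bar\omega$. Hamiltonian Monte Carlo (HMC) and its modified Hamiltonian variants remove the bias of MD, but their tests or weights force the time step to shrink as the system grows. We show that this loss can be avoided when the potential has a bounded Hessian and each force component depends on at most $k$ coordinates. We construct a Verlet step, corrected by local collisions, that preserves the canonical distribution exactly. Its time step is independent of the system size and it costs at most four force evaluations on average in equilibrium. For convex potentials, the resulting reversible sampler has spectral gap at least $1/100$ and uses on average $O(k^{3/4}\tilde\omega/\bar\omega)$ force evaluations per iteration. Here $\tilde\omega^2$ bounds the Hessian and $\bar\omega^2$ is the constant in the Poincaré inequality. The bound contains no dimension and no logarithm, and requires neither harmonic interactions nor third derivatives. A weaker size-independent bound holds for non-convex potentials satisfying a Poincaré inequality. Cost is counted in evaluations of force components, and the guarantees concern equilibrium and warm starts.

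## Introduction

A Metropolis test makes molecular dynamics exact [1], but it tests an error accumulated over the whole system. With $D$ degrees of freedom, the Verlet time step must typically decrease like $D^{-1/4}$ [2]. Modified Hamiltonian Monte Carlo (MHMC) methods raise the acceptance rate by sampling a nearby density and re-weighting [3,4]. Akhmatskaya, Fernández-Pendás, Radivojević and Sanz-Serna [5] tuned the integrator and the momentum update of such methods from the fastest and slowest frequencies of a harmonic model, in order to make them competitive with MD.

This raises a more basic question. Can an exact sampler for an anharmonic system have a cost governed by those two frequencies alone? Writing $\kappa=\tilde\omega^2/\bar\omega^2$, one asks for $O(\sqrt\kappa)$ force evaluations per independent sample, whatever the value of $D$.

The known results for strongly convex potentials meet one of these two requirements at a time.

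- The Gibbs sampler has a size-independent relaxation time of $O(\kappa)$ sweeps [6].
- The proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [7] needs $\sqrt\kappa\,D^{1/4}$ gradients from a warm start, up to logarithms. The same authors obtain $\kappa D^{1/5}$ by another method [8].
- The square-root bounds for Metropolized Verlet schemes assume a Lipschitz Hessian and contain a factor $D^{1/4}$ or larger [9,10].

Overrelaxation combines both features for Gaussian targets [11,12], and an accelerated Gibbs method has been proposed for conditionally conjugate models [13]. Local Metropolis tests allow a size-independent time step [14]. However, each rejection reverses a momentum, and such reversals act as a friction on the slow modes.

In this paper we answer the question affirmatively, in equilibrium and from warm starts, for convex potentials with bounded Hessian and an interaction graph of bounded degree. To our knowledge this is the first bound of order $\sqrt\kappa$, uniform in $D$, for that class.

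The closest earlier work is Ref. [7]. From it we take the replacement of a reflection by half a period of a harmonic motion with bounces, and the use of a random reference point. Local bounces go back to Refs. [15,16], and the redrawing of one velocity component to Lowe's thermostat [17]. Our test functions follow the hypocoercivity method [18,19], which is also used in Ref. [7]. There are three new ingredients:

- a decomposition of the force error into local channels, each of which is a difference of two *complete* force vectors;
- an explicit Gaussian reference point that is accurate on every small set of coordinates;
- an estimate showing that the collisions, whose number per step grows in proportion to $D$, do not overdamp the slow modes.

## Modified Hamiltonian Monte Carlo methods and system size

We use mass-weighted coordinates and units in which $k_BT=1$. Then $H(q,p)=\frac12|p|^2+U(q)$ with $q,p\in\mathbb R^D$. The target is $\mu(dq)\propto e^{-U(q)}dq$, and the canonical distribution is $\hat\mu=\mu\otimes\mathcal N(0,I)$.

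Re-weighting does not remove the dependence on $D$. Consider $D$ identical oscillators of frequency $\omega$ and set $h=\omega\Delta t$. For the two-stage integrator with parameter $b$, the fourth-order modified Hamiltonian of Ref. [5] multiplies the kinetic and potential energies by $1+2h^2\lambda_1$ and $1+2h^2\lambda_2$, where

$$\lambda_1=\frac{6b-1}{24},\qquad \lambda_2=\frac{6b^2-6b+1}{12}.$$

When $2h^2|\lambda_j|<1$, a Gaussian integration shows that the importance weight $w$ satisfies

$$\frac{(\mathbb Ew)^2}{\mathbb Ew^2}=\big[(1-4h^4\lambda_1^2)(1-4h^4\lambda_2^2)\big]^{D/2}.$$

No value of $b$ makes both coefficients vanish. Keeping this ratio away from zero therefore again requires $h=O(D^{-1/4})$.

We replace the global correction by a local one. The potential $U\in C^2(\mathbb R^D)$, with $e^{-U}$ integrable, is subject to the following assumptions.

**(A1) Locality.** The sets $N_i=\{i\}\cup\{j:\partial_i\partial_jU\not\equiv0\}$ have at most $k$ elements.

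**(A2) Bounded Hessian.** $-KI\preceq\nabla^2U\preceq LI$, with $0\le K\le L$.

**(A3) Poincaré inequality.** For some $0<m\le L$ and all smooth $f$, we have $m\operatorname{Var}_\mu f\le\mathbb E_\mu|\nabla f|^2$.

Thus $\tilde\omega=\sqrt L$, $\bar\omega=\sqrt m$ and $\kappa=L/m$. If $mI\preceq\nabla^2U\preceq LI$, then (A2) and (A3) hold with $K=0$. The individual interaction terms need not be convex.

Cost is measured by the number of evaluated components $\partial_iU$. We count $D$ of them as one *force evaluation*.

## Locally corrected algorithms

We describe a locally corrected Verlet step (LCV) and the sampler built on it (LC-HMC). Throughout,

$$\delta=\frac{\Delta t}{2},\qquad \varepsilon=\delta^2L\le\frac1{100k}. \tag{1}$$

### LCV

Introduce the variables $y=q+\delta p$ and $x=-p$, so that $q=y+\delta x$. Under $\hat\mu$, the conditional law of $x$ given $y$ is

$$\nu_y(dx)\propto e^{-\Psi(x)}dx,\qquad \Psi(x)=\tfrac12|x|^2+W(x),\qquad W(x)=U(y+\delta x). \tag{2}$$

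The matrix $B=\nabla^2W$ has operator norm at most $\varepsilon$. In these variables the kick of position Verlet is the reflection $x\mapsto-x-2\nabla W(0)$, which preserves $\nu_y$ only approximately.

Given a reference point $\zeta$, define

$$x^{(i)}=(x_1,\dots,x_i,\zeta_{i+1},\dots,\zeta_D),\qquad r_i(x)=\nabla W(x^{(i)})-\nabla W(x^{(i-1)}).$$

By (A1) and (A2),

$$\sum_ir_i=\nabla W(x)-\nabla W(\zeta),\qquad \operatorname{supp}r_i\subset N_i,\qquad |r_i|\le\varepsilon|x_i-\zeta_i|. \tag{3}$$

Write $n_i=r_i/|r_i|$. Channels with $r_i=0$ are omitted from all formulas.

One LCV step from $(q,p)$ is as follows.

1. Set $y=q+\delta p$ and $x=-p$.
2. Set $c=-\nabla W(0)$. While $|\partial_i\Psi(c)|>1/(10\sqrt k)$ for some $i$, take the first such $i$ and replace $c_i$ by $c_i-\partial_i\Psi(c)$.
3. Draw $\zeta\sim\mathcal N(c,I)$ and $u\sim\mathcal N(0,I)$ independently. Set $x_*=-\nabla W(\zeta)$.
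4. For a time $\pi$, follow $\dot x=u$, $\dot u=-(x-x_*)$, with two kinds of collision in each channel $i$:
   - at rate $(u\cdot r_i)_+$, reverse the component $u\cdot n_i$;
   - at rate $|r_i|$, replace that component by an independent standard normal number.
5. If $x'$ is the final value of $x$, return $p'=x'$ and $q'=y+\delta p'$.

If no collision occurs, then $p'=p-\Delta t\,\nabla U(y+\delta\zeta)$. This is position Verlet with a displaced force evaluation.

If $U$ is invariant under translations along a vector $e$, every $r_i$ is orthogonal to $e$, and the step conserves $e\cdot p$ exactly. Our analysis extends this property quantitatively to directions of small curvature.

### LC-HMC

Given a mean trajectory length $\ell$, one iteration from $q$ is as follows.

1. Draw $p\sim\mathcal N(0,I)$.
2. With probability $1/2$, perform a *leg* of $n$ LCV steps, where $\mathbb P(n=j)=\ell^j/(1+\ell)^{j+1}$ for $j\ge0$.
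3. Otherwise perform a *sweep*. Set $y=q+\delta p$ and $x=-p$. Repeat a Poisson($D$) number of times: choose $i$ uniformly and redraw $x_i$ from its conditional law under $\nu_y$. Then set $q=y+\delta x$.
4. Return the position.

No trajectory is rejected and no weights are used.

## Implementation

The collisions can be simulated exactly by thinning. Between collisions the amplitudes $\alpha_j=((x_j-x_{*j})^2+u_j^2)^{1/2}$ are constant. By (3), the total rate of channel $i$ is at most

$$\varepsilon\,\big(\alpha_i+|x_{*i}-\zeta_i|\big)\big(1+|\alpha_{N_i}|\big), \tag{4}$$

where a set used as a subscript denotes restriction to those coordinates. Candidate times are generated at the rate (4). At each of them, $r_i$ is computed from at most $2k$ force components. The one-dimensional draws in a sweep can also be made exactly from force components (section S5 of the Supporting Information).

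**Theorem 1.** *Assume (A1), (A2) and (1).*

*(a) The LCV step is well defined and preserves $\hat\mu$. LC-HMC is reversible with respect to $\mu$.*

*(b) In equilibrium, an LCV step uses on average at most $3+70k^{3/2}\varepsilon$ force evaluations. The average cost of a sweep is bounded by a universal constant.*

The proof is given in sections S1 and S5.

## Sampling efficiency

### Main result

As in Ref. [5], efficiency is measured through the integrated autocorrelation function. For an observable $\Omega$ along the stationary chain,

$$\mathrm{IACF}^\Omega=\sum_{l\ge0}\operatorname{Corr}\big(\Omega(q^0),\Omega(q^l)\big).$$

**Theorem 2.** *Assume (A1)–(A3) and (1), and take $\ell=2/(\Delta t\sqrt{m+K})$. The transition operator of LC-HMC is positive semidefinite, and its spectral gap is at least*

$$\frac{m}{100\,(m+K)}. \tag{5}$$

*In particular, let $\Delta t=1/(5k^{3/4}\sqrt L)$. In equilibrium, each step then costs at most four force evaluations on average, and every non-constant $\Omega\in L^2(\mu)$ satisfies*

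$$\mathrm{IACF}^\Omega\times(\text{mean force evaluations per iteration})\le C\,k^{3/4}\,\frac{\sqrt{L(m+K)}}{m}, \tag{6}$$

*with a universal constant $C$. For convex $U$ the right-hand side is $Ck^{3/4}\sqrt\kappa$.*

The factor $\sqrt{m+K}/m$ is of the same order as the relaxation time bound known for randomized HMC with *exact* Hamiltonian flow [19].

The theorem also covers warm starts. Suppose that $U$ is convex and the initial law has density at most $M$ with respect to $\mu$. After $n$ iterations the total variation error is at most $\sqrt M e^{-n/100}$. The density bound persists, so each iteration costs on average at most $M$ times its equilibrium cost.

### Proof of Theorem 2

Rescale positions so that $\delta=1$. The constants $L,m,K$ are multiplied by $\delta^2$, and we keep their names. Now $m,K\le L=\varepsilon$. With

$$\Lambda=\sqrt{1+K/m}$$

we have $1/\ell=\sqrt m\,\Lambda$.

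Unmarked norms and inner products refer to $L^2(\hat\mu)$. Let $\Pi_q$ and $\Pi_y$ be the conditional expectations given $q$ and $y$, and let $\mathcal F$ be the momentum flip. Let $\mathcal R$ be the transition operator of $x\mapsto x'$ at fixed $y$. It is a self-adjoint contraction (section S1), and the operator of an LCV step is $\mathcal T=\mathcal R\mathcal F$.

On functions of $q$, the operator of a leg is

$$\mathcal Q=\Pi_q\big(I+\ell(I-\mathcal T)\big)^{-1}\Pi_q.$$

If $\mathcal S$ denotes the operator of a sweep, that of LC-HMC is $\mathcal P=\frac12(\mathcal Q+\mathcal S)$.

Write the marginal density of $y$ as $e^{-V}$. Put $\mathcal A=-\Delta+\nabla V\cdot\nabla$, and let $\bar x(y)$ be the mean of $\nu_y$. We use three lemmas, proved in the Supporting Information. The first says how close $\mathcal R$ is to a reflection.

**Lemma 1.** *Fix $y$ and $a\in\mathbb R^D$. Write $\nu=\nu_y$ and $\psi=a\cdot(x-\bar x)$. For all $f\in L^2(\nu)$,*

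$$|\langle f,(I+\mathcal R)\psi\rangle_\nu|\le3\,\|f-\mathbb E_\nu f\|_\nu\|Ba\|_\nu+3\big(\|f\|_\nu^2-\|\mathcal Rf\|_\nu^2\big)^{1/2}\big(3\sqrt k\,|a|\,\|Ba\|_\nu\big)^{1/2}.$$

**Lemma 2.** *Let $\phi\in C_c^\infty(\mathbb R^D)$ be a function of $y$ with $\|\mathcal A\phi\|=1$. Set $a=\nabla\phi(y)$ and $\psi=a\cdot(x-\bar x(y))$. Then $\Pi_q\psi=\Pi_q\mathcal A\phi$, and*

$$\|a\|\le\frac{1.1}{\sqrt m},\qquad\|\psi\|\le\frac2{\sqrt m},\qquad\|Ba\|\le\frac{\Lambda}{5\sqrt k},\qquad\|(I+\mathcal F)\psi\|\le6\Lambda.$$

**Lemma 3.** *The operator $\mathcal S$ is positive semidefinite, and $\langle f_0,(I-\mathcal S)f_0\rangle\ge\frac13\|f_0-\Pi_yf_0\|^2$ for all $f_0\in L^2(\mu)$.*

Take $f_0\in L^2(\mu)$ with mean zero and norm one. Define

$$f=\big(I+\ell(I-\mathcal T)\big)^{-1}f_0,\qquad g=\Pi_yf_0,\qquad\eta_1^2=\langle f_0,(I-\mathcal Q)f_0\rangle,\qquad\eta_2=\|f_0-g\|.$$

Since $\ell(I-\mathcal T)f=f_0-f$,

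$$\langle f_0,\mathcal Qf_0\rangle=\|f\|^2+\ell\langle f,(I-\mathcal T)f\rangle,\qquad \eta_1^2=\|f_0-f\|^2+\ell\langle f,(I-\mathcal T)f\rangle.$$

As $\mathcal T$ is a contraction, the first identity gives $\mathcal Q\succeq0$. Put $\tilde f=\mathcal Ff$. The second identity and the inequality $\|f\|^2-\|\mathcal Tf\|^2\le2\langle f,(I-\mathcal T)f\rangle$ give

$$\|\tilde f-f_0\|=\|f-f_0\|\le\eta_1,\qquad\|\tilde f\|^2-\|\mathcal R\tilde f\|^2\le2\sqrt m\,\Lambda\,\eta_1^2. \tag{7}$$

In particular $\|\tilde f-\Pi_y\tilde f\|\le\eta_1+\eta_2$.

Now pair the equation $(\mathcal F-\mathcal R)\tilde f=(f_0-f)/\ell$ with a function $\psi$ from Lemma 2. Since $\langle f_0,\psi\rangle=\langle g,\mathcal A\phi\rangle$, we obtain

$$2\langle g,\mathcal A\phi\rangle=\frac1\ell\langle f_0-f,\psi\rangle-\langle\tilde f-f_0,(I+\mathcal F)\psi\rangle+\langle\tilde f,(I+\mathcal R)\psi\rangle.$$

The first two terms are bounded by $2\Lambda\eta_1$ and $6\Lambda\eta_1$. For the third, apply Lemma 1 at each $y$ and then the Cauchy–Schwarz inequality in $y$. By (7) and Lemma 2, that term is at most

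$$\tfrac35\Lambda(\eta_1+\eta_2)+3\big(2\sqrt m\,\Lambda\eta_1^2\big)^{1/2}\Big(\frac{0.66\,\Lambda}{\sqrt m}\Big)^{1/2}\le\tfrac35\Lambda(\eta_1+\eta_2)+4\Lambda\eta_1.$$

The cancellation of $\sqrt m$ in this line is what preserves the acceleration.

The functions $\mathcal A\phi$ are dense among the centred square-integrable functions of $y$ (fact (F2) in the Supporting Information). Hence $2\|g\|\le\Lambda(13\eta_1+\eta_2)$, and

$$1\le\|g\|+\eta_2\le\Lambda\big(6.5\,\eta_1+1.5\,\eta_2\big)\le7\Lambda\big(\eta_1^2+\tfrac13\eta_2^2\big)^{1/2}.$$

By Lemma 3,

$$\langle f_0,(I-\mathcal P)f_0\rangle\ge\tfrac12\big(\eta_1^2+\tfrac13\eta_2^2\big)\ge\frac1{98\Lambda^2}.$$

This proves (5), and therefore $\mathrm{IACF}^\Omega\le100\Lambda^2$.

For the stated time step, $\varepsilon=k^{-3/2}/100$ and $\ell=10k^{3/4}\sqrt{L/(m+K)}\ge1$. By Theorem 1, a step costs at most four force evaluations on average and an iteration costs $O(\ell)$. This gives (6). ∎

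### Benchmarks

**Anharmonic crystal.** Let the sites be $\{1,\dots,n\}^d$, with $q=0$ outside. Let $U=\sum v(q_i-q_j)$, summed over nearest-neighbour bonds, with $0<v_-\le v''\le v_+$. Then one may take

$$k=2d+1,\qquad K=0,\qquad L=4dv_+,\qquad m=4dv_-\sin^2\frac{\pi}{2n+2}.$$

For fixed $d$ and $v$, the bound (6) is $O(n)$ for every observable. The general bounds of Refs. [6] and [7] give $O(n^2)$ and, up to logarithms, $O(n^{1+d/4})$.

**Harmonic ring.** For $L>m$, let

$$U=\tfrac12\sum_{i\in\mathbb Z/D\mathbb Z}\Big[mq_i^2+\tfrac14(L-m)(q_i-q_{i+1})^2\Big].$$

The slowest normal coordinate has variance $1/m$. In $j$ stationary LCV steps its root mean square displacement is at most $j\Delta t$, because each half drift uses a standard normal momentum. Its autocorrelation is therefore at least $1-mj^2\Delta t^2/2$. So LCV needs at least a constant multiple of $\sqrt\kappa$ steps to decorrelate it.

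The familiar finite-speed-of-propagation argument gives the same exponent for all strictly local schemes. Call a Markov chain *local* if each site carries $q_i$ and possibly auxiliary variables, and if one round updates site $i$ from the states and fresh independent random variables at sites $i-1,i,i+1$.

**Proposition 3.** *For each $D$, consider a local chain whose stationary law has the harmonic ring as its position marginal. Suppose that $t$ rounds contract centred functions in $L^2$ by a factor $C_0e^{-t/\tau}$, with $C_0$ and $\tau$ independent of $D$. Then $\tau\ge(\sqrt\kappa-1)/2$.*

*Proof.* By Fourier inversion, $\operatorname{Corr}_\mu(q_0,q_j)\to\theta^j$ as $D\to\infty$, where $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For large $D$, the values of $q_0$ and $q_{2t+1}$ after $t$ rounds are independent given the initial state. Their stationary correlation is thus at most $C_0^2e^{-2t/\tau}$. Letting $D\to\infty$ and then $t\to\infty$ gives $1/\tau\le\log(1/\theta)\le2/(\sqrt\kappa-1)$. ∎

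This is not a lower bound for non-local methods such as Fourier acceleration.

## Conclusions

For potentials with bounded Hessian and an interaction graph of bounded degree, exact sampling does not require a time step that decreases with the system size. If the potential is also convex, an exact sampler relaxes in $O(\tilde\omega/\bar\omega)$ force evaluations, the cost suggested by harmonic analysis of uncorrected MD. The fastest frequency determines the time step and the slowest determines the trajectory length.

The assumptions exclude singular Lennard-Jones and Coulomb forces, as well as liquids with changing neighbours. We have counted force components and not the bookkeeping of collision times, and we have not tested the method numerically. Acceleration from a cold start and the best dependence on $k$ remain open.

---

# Supporting Information

We use two standard facts about a probability density proportional to $e^{-G}$, where $G\in C^2$ has bounded Hessian.

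**(F1) Brascamp–Lieb inequality** [20]. If $\nabla^2G\succ0$, then $\operatorname{Var}f\le\mathbb E[\nabla f\cdot(\nabla^2G)^{-1}\nabla f]$. In particular, $\nu_y$ and its conditional laws satisfy

$$\operatorname{Var}f\le(1-\varepsilon)^{-1}\,\mathbb E|\nabla f|^2. \tag{S1}$$

**(F2) Bochner identity** [21]. For $\mathcal A_G=-\Delta+\nabla G\cdot\nabla$ and $\phi\in C_c^\infty$,

$$\mathbb E(\mathcal A_G\phi)^2=\mathbb E|\nabla^2\phi|_{\rm HS}^2+\mathbb E[\nabla\phi\cdot\nabla^2G\,\nabla\phi].$$

Moreover, the functions $\mathcal A_G\phi$ are dense among centred $L^2$ functions. Indeed, an $L^2$ function orthogonal to all of them is constant, by elliptic regularity and a cutoff argument.

## S1 Exactness: proof of Theorem 1(a)

Since $(1-\varepsilon)I\preceq\nabla^2\Psi\preceq(1+\varepsilon)I$, each update in step 2 lowers $\Psi$ by at least $(1-\varepsilon)/(200k)$. That step therefore terminates, and its output $c$ depends only on $y$.

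Fix $y$ and $\zeta$, and let $\mathcal L$ be the generator of the piecewise deterministic process [22] in step 4. The quantity $E=|x-x_*|^2+|u|^2$ changes only at redraws, and

$$\mathcal LE\le\sum_i|r_i|\le\text{const}\,(1+E).$$

The rates are bounded on sublevel sets of $E$, so the process does not explode.

Let $\rho(x,u)\propto e^{-\Psi(x)-|u|^2/2}$, let $r=\sum_ir_i$, and let $\lambda(x,u)$ be the total collision rate. Along the harmonic flow, (3) gives

$$\frac{d}{dt}\log\rho=-u\cdot r,\qquad\lambda(x,u)-\lambda(x,-u)=u\cdot r.$$

On any collision-free segment it follows that

$$\rho(\text{start})\,e^{-\int\lambda(x,u)dt}=\rho(\text{end})\,e^{-\int\lambda(x,-u)dt}.$$

A reversal $u\mapsto u'$ preserves $\rho$ and has the same rate as the reversal $-u'\mapsto-u$. A redraw has a rate independent of $u$ and satisfies detailed balance for the Gaussian law. The flow, the reversals, and the exchange of a component of $u$ with the redrawn number all preserve volume.

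Multiply these relations along a path. They show that the path law started from $\rho$ is invariant under time reversal combined with $u\mapsto-u$. Thus $\rho$ is stationary, and in $L^2(\rho)$

$$(e^{t\mathcal L})^*=\mathcal F_u\,e^{t\mathcal L}\mathcal F_u, \tag{S2}$$

where $\mathcal F_u$ reverses $u$.

The law of $\zeta$ does not depend on $x$. Averaging over $u$ and $\zeta$ shows that $\mathcal R$ is reversible for $\nu_y$. Hence $\mathcal T=\mathcal R\mathcal F$ preserves $\hat\mu$, and $\mathcal T^*=\mathcal F\mathcal T\mathcal F$. Since $\mathcal F\Pi_q=\Pi_q$, every $\Pi_q\mathcal T^n\Pi_q$ is self-adjoint, and so is $\mathcal Q$.

Finally, let $\mathbb E_i$ denote integration over $x_i$ under its conditional law. Then

$$\mathcal S=\Pi_qe^{\mathcal G}\Pi_q,\qquad\mathcal G=\sum_i(\mathbb E_i-I). \tag{S3}$$

This operator is self-adjoint and positive semidefinite. ∎

## S2 The friction produced by the collisions

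Fix $y$ and write $\nu=\nu_y$, $z=x-c$ and $\xi=\zeta-c$. Let $\gamma$ denote standard Gaussian measure in any dimension. For large $D$, the laws of $z$ and $\xi$ may be almost singular. We show that they are comparable on every set of at most $k$ coordinates.

**Lemma S1.** *For every $i$, $\mathbb E_\nu z_i^2\le2$. If $|J|\le k$ and $\rho_J$ is the density of $z_J$ with respect to $\gamma$, then*

$$\int\rho_J^{3}\,d\gamma\le2,\qquad\int\rho_J^{-3}\,d\gamma\le2.$$

*Proof.* Put $\tilde W(z)=\Psi(c+z)-|z|^2/2$. Its Hessian is $B$. By step 2 and (A1),

$$|\partial_i\tilde W(z)|\le\frac1{10\sqrt k}+\varepsilon|z_{N_i}|.$$

Integration by parts gives $\mathbb E_\nu z_i=-\mathbb E_\nu\partial_i\tilde W$. By (S1), the number $s=\max_i|\mathbb E_\nu z_i|$ therefore satisfies

$$s\le\frac1{10\sqrt k}+\varepsilon\sqrt k\,(s+\sqrt2).$$

Condition (1) yields $s\le0.12/\sqrt k$. Hence $\mathbb E_\nu z_i^2\le(1-\varepsilon)^{-1}+s^2\le2$.

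Let $w=-\log\rho_J$. Then

$$\nabla^2w=\mathbb E_\nu[B_{JJ}\mid z_J]-\operatorname{Cov}_\nu(\nabla_J\tilde W\mid z_J).$$

By (S1), this matrix has norm at most $\varepsilon+\varepsilon^2/(1-\varepsilon)\le2\varepsilon$. Also, $\mathbb E_\nu\nabla w=-\mathbb E_\nu z_J$ has length at most $0.12$. Consequently

$$|\nabla w(v)|\le0.12+2\varepsilon\big(|v|+\sqrt{2k}\big)\le0.15+2\varepsilon|v|.$$

We apply the Maurey–Pisier rotation argument [23]. For independent $Z,Z'\sim\gamma$, the vector $Z\sin\theta+Z'\cos\theta$ and its $\theta$-derivative are independent standard Gaussians. Integrating over $0\le\theta\le\pi/2$ and using Jensen's inequality gives

$$\mathbb Ee^{3(w(Z)-w(Z'))}\le\mathbb Ee^{(9\pi^2/8)|\nabla w(Z)|^2}\le e^{0.54}(1-192\varepsilon^2)^{-k/2}\le2.$$

The left-hand side is the product of the two integrals in the statement. Each is at least one, by Jensen's inequality. ∎

The next quantity measures the friction that the collisions exert in a direction $a$.

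**Lemma S2.** *For independent $x\sim\nu$ and $\zeta\sim\mathcal N(c,I)$, and any $a\in\mathbb R^D$,*

$$\Gamma(a):=\sum_i\mathbb E\,\frac{(a\cdot r_i)^2}{|r_i|}\le3\sqrt k\,|a|\,\|Ba\|_\nu.$$

*Proof.* The function $\Phi_i=(Ba)_i=a\cdot\nabla\partial_iW$ depends only on the coordinates in $N_i$. Regarding it as a function of $z$, we have

$$a\cdot r_i=\int_{\xi_i}^{z_i}\Phi_i(z_{<i},t,\xi_{>i})\,dt.$$

This involves $z$ only through $z_J$, where $J=N_i\cap\{1,\dots,i\}$. By Hölder's inequality and Lemma S1,

$$\mathbb E|a\cdot r_i|\le2^{1/3}\|a\cdot r_i\|_{L^{3/2}(\gamma\otimes\gamma)}.$$

In the last norm $z$ and $\xi$ are independent standard Gaussians. Substitute $t=z_i\sin\theta+\xi_i\cos\theta$. Then $t$ and $dt/d\theta$ are independent standard normal variables, so Minkowski's inequality bounds that norm by $\frac\pi2\|\Phi_i\|_{L^{3/2}(\gamma)}$.

A second use of Hölder's inequality gives

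$$\|\Phi_i\|_{L^{3/2}(\gamma)}\le\|\Phi_i\rho_{N_i}^{1/2}\|_{L^2(\gamma)}\,\|\rho_{N_i}^{-1/2}\|_{L^6(\gamma)}\le2^{1/6}\|\Phi_i\|_\nu.$$

Thus $\mathbb E|a\cdot r_i|\le3\|\Phi_i\|_\nu$. Since $r_i$ is supported in $N_i$, we have $|a\cdot r_i|/|r_i|\le|a_{N_i}|$, and so

$$\Gamma(a)\le3\sum_i|a_{N_i}|\,\|\Phi_i\|_\nu.$$

Each index lies in at most $k$ of the sets $N_i$, so $\sum_i|a_{N_i}|^2\le k|a|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## S3 Proof of Lemma 1

By continuity it suffices to treat bounded $f$. Fix $\zeta$, work in $L^2(\rho)$, and put $f_t=e^{t\mathcal L}f$.

*Dissipation.* Let $\operatorname{Var}^{(i)}$ be the variance over the component $u\cdot n_i$, with $x$ and the orthogonal part of $u$ fixed. Define

$$\mathcal E(h)=\sum_i\mathbb E_\rho\big[|r_i|\operatorname{Var}^{(i)}h\big].$$

Along the stationary process, $f_{\pi-t}(x_t,u_t)$ is a bounded martingale. Conditioning on the first collision shows that it is continuous between collisions. The variance of its total increment is $\|f\|_\rho^2-\|f_\pi\|_\rho^2$, and this is at least the expected sum of its squared jumps. Keeping only the redraws, we obtain

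$$2\int_0^\pi\mathcal E(f_t)\,dt\le\|f\|_\rho^2-\|f_\pi\|_\rho^2. \tag{S4}$$

*Linear functions.* Put $\chi(s)=2s_+^2+s-1$. For a standard normal $s$,

$$\mathbb E\chi(s)=0,\qquad\mathbb E\chi(s)^2=6+4\sqrt{2/\pi}<10.$$

The contribution of channel $i$ to $\mathcal L(a\cdot u)$ is $-(1+\chi(u\cdot n_i))\,a\cdot r_i$. Using (3) and $\bar x=-\mathbb E_\nu\nabla W$, we find

$$\mathcal L\psi=a\cdot u,\qquad\mathcal L(a\cdot u)=-\psi-\Theta_1-\Theta_2,$$

where

$$\Theta_1=a\cdot(\nabla W-\mathbb E_\nu\nabla W),\qquad\Theta_2=\sum_i\chi(u\cdot n_i)\,a\cdot r_i.$$

Apply Dynkin's formula to $\psi\cos t-(a\cdot u)\sin t$. This is legitimate because the rates grow polynomially and $\rho$ has all moments. It gives

$$(I+e^{\pi\mathcal L})\psi=-\int_0^\pi\sin t\;e^{t\mathcal L}(\Theta_1+\Theta_2)\,dt.$$

Since $f$ does not depend on $u$, (S2) yields

$$\langle f,(I+e^{\pi\mathcal L})\psi\rangle_\rho=-\int_0^\pi\sin t\,\langle\mathcal F_uf_t,\Theta_1+\Theta_2\rangle_\rho\,dt. \tag{S5}$$

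*The two terms.* The function $\Theta_1$ is centred, and $\|\Theta_1\|_\nu\le(1-\varepsilon)^{-1/2}\|Ba\|_\nu$ by (S1). Its contribution to (S5) is therefore at most $3\|f-\mathbb E_\nu f\|_\nu\|Ba\|_\nu$ in absolute value.

In the $i$th term of $\Theta_2$, integrate first over $u\cdot n_i$. Because $\chi$ is centred, the Cauchy–Schwarz inequality gives

$$|\langle\mathcal F_uf_t,\Theta_2\rangle_\rho|\le\sqrt{10}\;\mathcal E(f_t)^{1/2}\,\Gamma_\zeta^{1/2},\qquad\Gamma_\zeta=\sum_i\mathbb E_\nu\frac{(a\cdot r_i)^2}{|r_i|}.$$

Here we used $\mathcal E(\mathcal F_uh)=\mathcal E(h)$. By (S4) and $\sqrt{10\pi/4}<3$, the contribution of $\Theta_2$ to (S5) is at most

$$3\big(\|f\|_\rho^2-\|f_\pi\|_\rho^2\big)^{1/2}\Gamma_\zeta^{1/2}.$$

Finally, average over $\zeta$ and use Cauchy–Schwarz once more. Jensen's inequality gives $\mathbb E_\zeta\|f_\pi\|_\rho^2\ge\|\mathcal Rf\|_\nu^2$, and Lemma S2 bounds $\mathbb E_\zeta\Gamma_\zeta=\Gamma(a)$. ∎

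## S4 Proofs of Lemmas 2 and 3

As in the proof of Theorem 2, we take $\delta=1$, so that $m,K\le\varepsilon\le1/100$.

*Proof of Lemma 2.* Apply the product Poincaré inequality for $\hat\mu$ to functions of $y=q+p$. It gives

$$\operatorname{Var}\phi\le(1/m+1)\,\mathbb E|\nabla\phi|^2.$$

Since $\|a\|^2=\langle\phi,\mathcal A\phi\rangle\le(\operatorname{Var}\phi)^{1/2}$, we have $\|a\|^2\le1.01/m$. By (S1), $\|\psi\|\le(1-\varepsilon)^{-1/2}\|a\|\le2/\sqrt m$.

Differentiating the Gaussian convolution $e^{-V}$ and using (F1),

$$\nabla V=-\bar x,\qquad\nabla^2V=I-\operatorname{Cov}_{\nu_y}(x)\succeq\mathbb E_{\nu_y}\big[B(I+B)^{-1}\big]. \tag{S6}$$

By (F2),

$$\|\nabla a\|^2+\mathbb E[a\cdot\nabla^2V\,a]=1. \tag{S7}$$

As $\nabla^2V\succeq-K(1-\varepsilon)^{-1}I$, it follows that $\|\nabla a\|\le1.1\Lambda$.

For $-K\le t\le\varepsilon$ we have $t^2\le2\varepsilon t/(1+t)+3.1\,\varepsilon K$. Apply this to the eigenvalues of $B$ and use (S6) and (S7):

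$$\|Ba\|^2\le2\varepsilon+3.1\,\varepsilon K\|a\|^2\le4\varepsilon\Lambda^2\le\frac{\Lambda^2}{25k}.$$

For $f_0\in L^2(\mu)$, the function $g=\Pi_yf_0$ is smooth and $\nabla g=\operatorname{Cov}_{\nu_y}(f_0,x)$. Hence

$$\langle f_0,\psi\rangle=\mathbb E[\nabla g\cdot\nabla\phi]=\langle g,\mathcal A\phi\rangle=\langle f_0,\mathcal A\phi\rangle.$$

Thus $\Pi_q\psi=\Pi_q\mathcal A\phi$, and in particular $\|\Pi_q\psi\|\le1$.

It remains to bound $\psi_e=\frac12(I+\mathcal F)\psi$. In the variables $(q,p)$ we have $\psi=a(q+p)\cdot(\nabla V(q+p)-p)$, so

$$\nabla_p\psi=-a+(\nabla a)(x-\bar x)+\nabla^2V\,a.$$

The gradient $\nabla_p\psi_e$ is the part of this expression that is odd in $p$. We bound the three terms separately.

- The odd part of $a$ has norm at most $\|a-\Pi_qa\|\le\|\nabla a\|$, by the Gaussian Poincaré inequality.
- The second term has norm at most $(1-\varepsilon)^{-1/2}\|\nabla a\|$, by (S1).
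- Integration by parts gives $\operatorname{Cov}_{\nu_y}(x,\nabla\Psi)=I$, so $\nabla^2V\,a=\operatorname{Cov}_{\nu_y}(x,a\cdot\nabla W)$. By (S1), the third term has norm at most $(1-\varepsilon)^{-1}\|Ba\|$.

Therefore $\|\nabla_p\psi_e\|\le2.6\Lambda$. The Gaussian Poincaré inequality now gives

$$\|\psi_e\|^2\le\|\Pi_q\psi\|^2+\|\nabla_p\psi_e\|^2\le9\Lambda^2.\qquad∎$$

*Proof of Lemma 3.* We need a variance form of the Gibbs sampler bound of Ref. [6], and include a short proof. Fix $y$ and put $\mathcal A_i=-\partial_i^2+\partial_i\Psi\,\partial_i$. Let $h=\sum_i\mathcal A_i\phi$ with $\phi\in C_c^\infty$. By (F2), used first in one dimension and then in $D$ dimensions,

$$\sum_i\|\mathcal A_i\phi\|_\nu^2=\sum_i\mathbb E_\nu\big[(\partial_i^2\phi)^2+\partial_i^2\Psi\,(\partial_i\phi)^2\big]\le2\|h\|_\nu^2,$$

because $1+\varepsilon\le2(1-\varepsilon)$. Since $\mathbb E_i\mathcal A_i\phi=0$,

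$$\|h\|_\nu^2=\sum_i\langle h-\mathbb E_ih,\mathcal A_i\phi\rangle_\nu\le\langle h,-\mathcal Gh\rangle_\nu^{1/2}\,\sqrt2\,\|h\|_\nu.$$

By density, $-\mathcal G$ has spectral gap at least $1/2$ in every $L^2(\nu_y)$. The lemma follows from (S3) and $1-e^{-1/2}>1/3$. ∎

## S5 Cost: proof of Theorem 1(b)

Here $\|\cdot\|$ denotes the root mean square length of a random vector in equilibrium.

*Reference point.* Three full force evaluations are made, at $0$, at $c_0=-\nabla W(0)$ and at $\zeta$. Integration by parts gives $\mathbb E_\mu|\nabla U|^2=\mathbb E_\mu\Delta U\le LD$. Hence

$$\|\nabla W(0)\|\le(\sqrt\varepsilon+\varepsilon)\sqrt D\le1.1\sqrt{\varepsilon D}.$$

Moreover,

$$|\nabla\Psi(c_0)|\le\varepsilon|\nabla W(0)|,\qquad\Psi(c_0)-\min\Psi\le\frac{|\nabla\Psi(c_0)|^2}{2(1-\varepsilon)}.$$

By the decrease per update found in section S1, step 2 makes on average at most $124k\varepsilon^3D$ updates. Each requires at most $k$ force components. By (1), their total is at most $k^{3/2}\varepsilon D$.

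*Collisions.* The process in step 4 is stationary. Lemma S1 gives $\|x-c\|\le\sqrt{2D}$. The identity $x_*-c=\nabla W(c)-\nabla W(\zeta)-\nabla\Psi(c)$ gives $\|x_*-c\|\le0.11\sqrt D$. Therefore

$$\|\alpha\|\le2\sqrt D,\qquad\|x_*-\zeta\|\le1.2\sqrt D.$$

By Cauchy–Schwarz, the expected sum of the rates (4) is at most

$$\varepsilon\cdot3.2\sqrt D\cdot3\sqrt{kD}.$$

Multiplying by the duration $\pi$ and by $2k$ components per candidate gives at most $61k^{3/2}\varepsilon D$ components. This proves the bound for an LCV step.

*Sweep.* A one-dimensional conditional density has the form $e^{-\sigma(t)}$, with $|\sigma''-1|\le\varepsilon$. Each value of $\sigma'$ costs one force component. Let $t_0$ be the current value and put $d_0=\sigma'(t_0)$.

Propose an increment $s$ from the Gaussian density proportional to $\exp(-d_0s-(1-\varepsilon)s^2/2)$. The function

$$j(\theta)=s\big[\sigma'(t_0+\theta s)-d_0-(1-\varepsilon)\theta s\big],\qquad0\le\theta\le1,$$

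satisfies $0\le j(\theta)\le2\varepsilon\theta s^2$. Generate a unit-intensity Poisson process on $[0,1]\times[0,2\varepsilon s^2]$. Accept $t_0+s$ if no point lies below the graph of $j$, and otherwise try again.

The acceptance probability is $\exp(-\int_0^1j)$. This is proportional to the ratio of the target density to the proposal density, so the output is exact.

Put $v=2(1+d_0^2)$, so that $\mathbb Es^2\le v$. Jensen's inequality and Wald's identity bound the expected number of evaluations by $1+2\varepsilon ve^{\varepsilon v}$.

In equilibrium $t_0$ has density $e^{-\sigma}$. The inequality

$$\sigma(t-\theta)\le\sigma(t)-\theta\sigma'(t)+\tfrac12(1+\varepsilon)\theta^2$$

then implies $\mathbb Ee^{\theta d_0}\le e^{(1+\varepsilon)\theta^2/2}$ for all real $\theta$. Since $\varepsilon\le1/100$, the mean of $1+2\varepsilon ve^{\varepsilon v}$ is bounded by a universal constant. A sweep makes $D$ such draws on average, so it costs a bounded number of force evaluations. ∎
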